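# Sharp Limits of Subgroup Screening Based on Information Gain Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group screening by the information gain ratio uses a contingency table whose size is exponential in the size of the group. We determine how far this table can be replaced by tables of $k$ covariates. Fix a response law with smallest class probability $q$, and allow categorical groups of any size and with any cell probabilities. As $k\to\infty$, the supremum of the gain ratio over groups in which every $k$ covariates are jointly independent of the response is

$$\frac{h(q)/q}{2\log k+\log\log k+O(\log\log\log k)},$$

where $h$ is the binary entropy. For a balanced binary response and small $\delta$, a group with gain ratio at least $\delta$ can therefore be invisible to all subgroups of size $2^{(1-o(1))/\delta}$, whereas parity reaches only about $1/\delta$. The formula follows from a two-term expansion of the least entropy needed to hide any fixed finite dependence. When inactive groups are independent of the response and each covariate has boundedly many categories, it also gives the signal threshold for sure screening from $k$ measurements per group and subject.

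## 1. Introduction

Since the work of Fan and Lv [1], screening has been a standard first step in the analysis of ultrahigh-dimensional data. For categorical covariates, Huang et al. [2] ranked features by the Pearson chi-square statistic, and Ni and Fang [3] ranked them by information gain. He and Deng [4] extended the latter approach to groups. Wang, Deng, and Yu [5] divided the information gain of a group by its entropy and studied the resulting procedure, GIGR-SIS. Their conditions for sure screening require nearly uniform cell probabilities and $O(n^\kappa)$ cells per group, where $n$ is the sample size and $\kappa<1/4$. A group may then contain only $O(\log n)$ covariates, which is restrictive for the gene pathways in their application.

A natural way to remove both restrictions is to score a group by its best subgroup of at most $k$ covariates. This also allows each subject to be measured on only part of each group. The obstacle is a group that depends on the response although none of these subgroups does. The familiar example is the parity of $k+1$ fair bits, whose gain ratio is $1/(k+1)$. By a theorem of Frankl and Pach [6], every binary example takes at least $2^{k+1}$ values, so one might expect parity to be extremal.

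Such groups also occur in secret sharing. The usual entropy argument for ramp schemes (see Blundo et al. [7]) bounds the gain ratio of $m$ covariates by $1-k/m$, which says little when $m\gg k$. Bogdanov et al. [8, 9] related distributions with equal $k$-dimensional margins to dual polynomials, and [10] studied simple samplers for such distributions. Špalek [11] and Bun et al. [12] constructed symmetric dual polynomials concentrated on sparse vectors; these are the closest precursors of our example. Gavinsky and Pudlák [13] bounded the entropy of variables that are $k$-wise independent of *one another*, which is a different requirement. To our knowledge, the least entropy of a group that hides a response from every $k$ covariates has not been determined.

In this paper, we find the first two terms of that entropy and derive the corresponding limit for the gain ratio. The limit has order $1/\log k$, so parity is far from extremal. The construction applies symmetrization and Markov's inequality, as used by Nisan and Szegedy [14], along a chain of affine subspaces. The converse uses a polynomial version of quantum oracle identification [15–17], which we prove directly.

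Section 2 defines the procedure and states the results. Section 3 presents the extremal models, and Section 4 concludes. The proofs are in the Appendix.

## 2. Theory and Method

### 2.1. Information Entropy and Information Gain Ratio

Let $Y$ have $R\ge2$ classes with positive probabilities $\pi_1,\dots,\pi_R$. Logarithms are natural. Put

$$q=\min_r\pi_r,\qquad h(q)=-q\log q-(1-q)\log(1-q),\qquad \beta=\beta(q)=\frac{h(q)}q .$$

The function $\beta(q)$ is decreasing, and $\beta(1/2)=2\log2$.

A *group* is a finite vector $X$ of finite-valued covariates, and $X_S$ is its subvector with indices in $S$. Its information gain is $I(X;Y)=H(Y)-H(Y\mid X)$. Its gain ratio and its best subgroup gain ratio are

$$e(X)=\frac{I(X;Y)}{H(X)},\qquad e^{(k)}(X)=\max_{1\le|S|\le k}e(X_S), \tag{1}$$

with $0/0=0$. We call $X$ **$k$-hidden** if $e^{(k)}(X)=0$, that is, if $X_S$ is independent of $Y$ whenever $|S|\le k$.

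For a finite-valued variable $W$, define its distance from independence by

$$\Delta(W)=\min_Q\sum_{r=1}^R\pi_r\,\mathrm{TV}(P_{W\mid Y=r},Q), \tag{2}$$

where $Q$ ranges over probability laws and TV is total variation distance. By maximal coupling within each class, $\Delta(W)$ is the minimum of $P(W\ne Z)$ over variables $Z$ independent of $Y$. Applying a function to $W$ cannot increase $\Delta$. Also, $\Delta(Y)=1-\max_r\pi_r$.

**Proposition 1.** *Every finite-valued $W$ satisfies $I(W;Y)\le\beta\Delta(W)$. Equality holds for the indicator of a least likely class.*

### 2.2. Subgroup Screening Procedure Based on Information Gain Ratio

Consider $G$ groups $X_1,\dots,X_G$ of sizes $p_1,\dots,p_G$, with $p=\sum_gp_g$, and $n$ independent and identically distributed subjects. Let $D$ be the set of active groups.

For every subgroup of at most $k$ covariates, compute the plug-in gain ratio from a prespecified set of at least $n_*$ subjects. Let $\widehat e_g^{(k)}$ be the largest of these values in group $g$, and select

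$$\widehat D=\{g:\widehat e_g^{(k)}\ge\eta\}. \tag{3}$$

With complete data, $n_*=n$. If only $k$ covariates per group can be measured on a subject, divide the subjects evenly among the subsets of size $\min(k,p_g)$ of each group. We can then take $n_*=\lfloor n/\max_gp_g^k\rfloor$.

### 2.3. Subgroup Screening Properties

For an absolute constant $C_0$, write

$$\Lambda_k^{\pm}=2\log k+\log\log k\pm(2\log\log\log k+C_0).$$

**Theorem 1.** *There are absolute constants $C_0$ and $k_0$ such that the following hold for every response law and every $k\ge k_0$.*

*(i) Every $k$-hidden group satisfies $H(X)\ge\Lambda_k^-\Delta(X)$.*

*(ii) Let $W$ take $M$ values and have any joint law with $Y$. On an extension of the probability space, $W$ is a function of a $k$-hidden group $X$ of binary covariates with*

$$H(X)\le\Lambda_k^+\Delta(W)+C_0M.$$

*Consequently, for a fixed law of $(W,Y)$, the infimum of the entropies of $k$-hidden groups that determine $W$ is*

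$$\Delta(W)\,(2\log k+\log\log k)+O(\log\log\log k). \tag{4}$$

For example, let a fair bit be shared among an unrestricted number of parties, so that any $k$ learn nothing and all together recover it exactly. The optimal joint entropy of the shares is $\log_2k+\frac12\log_2\log k+O(\log\log\log k)$ bits.

Let $\gamma_k$ be the supremum of $e(X)$ over $k$-hidden groups. Let $k^*(\delta)$ be the least $k$ such that every group with $e(X)\ge\delta$ has a subgroup of at most $k$ covariates that depends on $Y$.

**Theorem 2.** *For $k\ge k_0$, we have $\gamma_k\le\beta/\Lambda_k^-$. For a fixed response law, as $k\to\infty$ and $\delta\to0$, respectively,*

$$\gamma_k=\frac{\beta}{2\log k+\log\log k+O(\log\log\log k)}, \tag{5}$$

$$\log k^*(\delta)=\frac{\beta}{2\delta}-\frac12\log\frac1\delta+O\Big(\log\log\frac1\delta\Big). \tag{6}$$

Above $\gamma_k$, some subgroup has a positive gain ratio. To guarantee that a subgroup retains a fixed fraction of the group's gain ratio, the signal must be asymptotically twice as large.

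**Theorem 3.** *Fix the response law.*

*(i) For every $\varepsilon>0$ there is $c>0$ such that, for all $k\ge3$ and all groups,*

$$e(X)\ge\frac{(1+\varepsilon)\beta}{\log k}\quad\Longrightarrow\quad e^{(k)}(X)\ge c\,e(X).$$

*(ii) As $k\to\infty$, there are groups of binary covariates with $e(X)=(1+o(1))\beta/\log k$ and $e^{(k)}(X)=O(e(X)/\log k)$.*

For the sampling result, we use the following conditions.

(A1) The response law is fixed, and each covariate has at most $J$ categories, where $J\ge2$ is fixed.

(A2) There is a fixed $\delta>0$ such that $e(X_g)\ge\delta$ for all $g\in D$.

(A3) For $g\notin D$, the group $X_g$ is independent of $Y$.

Condition (A2) is the signal condition (C2) of [5] with $\tau=0$. There is no condition on group sizes or cell probabilities.

**Theorem 4.** *Fix $k\ge k_0$.*

*(i) Suppose $\delta>\beta/\Lambda_k^-$. There are $\eta,b,C>0$, depending only on $k,\delta,J$, and the response law, such that under (A1)–(A3) the rule (3) satisfies*

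$$P(\widehat D=D)\ge1-Cp^k\exp(-bn_*).$$

*(ii) Suppose $\delta<\gamma_k$. There is a group size $m$ for which the following holds for all $n$ and $G$. Let a procedure observe the response and at most $k$ covariates per group on each subject, possibly chosen adaptively, and return a set $\widetilde D$ of at most $G_0$ groups. Then some model satisfying (A1)–(A3), with $m$ binary covariates per group and $|D|=1$, has*

$$P(D\subseteq\widetilde D)\le G_0/G.$$

*In these models, even with complete data, the rule (3) with any fixed $\eta>0$ misses the active group with probability tending to one as $n\to\infty$.*

By (5), the ratio of the two thresholds in Theorem 4 is $1+O(\log\log\log k/\log k)$.

## 3. Extremal Models

The properties of the following models are derived analytically. Throughout, $B$ is the indicator of a least likely class, so $P(B=1)=q$. The group depends on $Y$ only through $B$ and determines $B$. Its information gain is therefore $h(q)$.

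When $m$ is a power of two, identify the $m$ covariates with the points of a vector space over $\mathbb F_2$. Let $U_j$ be the law of the indicator vector of a uniformly random affine subspace of dimension $j$. Thus $U_0$ is uniform on the unit vectors. Let $\omega$ be the point mass at the zero vector of $\{0,1\}^m$.

### 3.1. Model 1: Parity

Draw $k+1$ bits uniformly subject to their parity being $B$. This group is $k$-hidden and has entropy $h(q)+k\log2$.

### 3.2. Model 2: A Hidden Group with Nearly Maximal Gain Ratio

For large $k$, let

$$d=\big\lceil\log_2\{\log k\,(\log\log k)^2\}\big\rceil,\qquad 2^dk^2\le m<2^{d+1}k^2, \tag{7}$$

with $m$ a power of two. Lemma A.5 constructs laws $P_0$ and $P_1$ on $\{0,1\}^m$ with disjoint supports and equal $k$-dimensional margins. Draw $X$ from $P_B$. This group satisfies the expansion (5).

The laws $P_0$ and $P_1$ are small perturbations of $\omega$ and $U_0$. To see the role of subspaces, note that first moments can be matched by giving probability $1/t$ to a random set of $t$ covariates. A uniformly chosen sparse set contributes entropy about $\log(m/t)$, which affects the leading constant. An affine subspace with $t=2^d$ points is specified by $d+1$ of them and contributes at most $(d+1)2^{-d}\log m$. Lemma A.5 shows that all remaining moments up to order $k$ can then be matched at a bounded cost in entropy.

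### 3.3. Model 3: Subgroups with Negligible Gain Ratio

Choose powers of two with

$$\log k\le2^d<2\log k,\qquad k(\log k)^2\le m<2k(\log k)^2.$$

Draw $X$ from $U_0$ if $B=1$, and from $(1-2^{-d})\omega+2^{-d}U_d$ if $B=0$. This is the group in Theorem 3(ii).

### 3.4. Model 4: Continuous Covariates

Take the group $X$ of Model 2 and append a constant zero coordinate. For fixed $J\ge2$, draw $\xi$ uniformly from $\{0,\dots,J-1\}$ and $\zeta_i$ uniformly from $(0,1)$, all independently. Replace the $i$th coordinate $x_i$ by

$$\Phi^{-1}\Big(\frac{((x_i+\xi)\bmod J)+\zeta_i}{J}\Big),$$

where $\Phi$ is the standard normal distribution function. Each new covariate is standard normal, and every $k$ of them are jointly independent of $Y$.

Slicing at the normal $j/J$ quantiles gives a one-to-one function of $(X,\xi)$. The information gain is unchanged, and the entropy increases by $\log J$. Hence the sliced group also satisfies (5), although all its one-dimensional margins are uniform.

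Table 1: The models for a balanced binary response, as $k\to\infty$.

| Model | Group size | $e(X)$ | $e^{(k)}(X)$ |
|---|---|---|---|
| 1 | $k+1$ | $1/(k+1)$ | $0$ |
| 2, and 4 after slicing | $k^{2+o(1)}$ | $(1+o(1))/\log_2k$ | $0$ |
| 3 | $k^{1+o(1)}$ | $(2+o(1))/\log_2k$ | $O((\log k)^{-2})$ |

## 4. Conclusions

For a fixed response law and unrestricted categorical groups, subgroups of size $k$ are guaranteed to reveal dependence above a gain ratio of about $\beta/(2\log k)$. They are guaranteed to retain a fixed fraction of the gain ratio above about $\beta/\log k$. Both constants are optimal.

The extremal groups have very unequal cell probabilities and lie outside condition (C1) of [5]. They limit extensions of that work and do not contradict its theorems. Our results are asymptotic in $k$, and the constants in Theorem 4(i) are not intended for practical calibration. The term of order at most $\log\log\log k$ in (4) and (5) remains undetermined.

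## Appendix

We use the data processing, Gibbs, and Pinsker inequalities, and the convexity of mutual information in the channel [18].

*Proof of Proposition 1.* Fix a value $z$ and put $s=P(W\ne z)$. We first show that $I(W;Y)\le\beta s$.

Let $W'=0$ if $W=z$, and let $W'=Y$ otherwise. Then $Y\to W'\to W$ is a Markov chain, so $I(W;Y)\le I(W';Y)$. The quantity $I(W';Y)-\beta s$ is convex in the vector $(P(W\ne z\mid Y=r))_r\in[0,1]^R$. It therefore suffices to check the vertices of this cube.

At the zero vertex, the quantity vanishes. At the indicator of a nonempty set $\mathcal R$ of classes, we have $s\ge q$ and

$$I(W';Y)=\sum_{r\in\mathcal R}\pi_r\log\frac1{\pi_r}+(1-s)\log\frac1{1-s}
\le s\Big(\log\frac1q+\frac{1-q}q\log\frac1{1-q}\Big)=\beta s.$$

Here we used that $\frac{1-s}s\log\frac1{1-s}=\frac{\log(1+u)}u$, with $u=s/(1-s)$, is decreasing.

Now let $Z$ be independent of $Y$. Applying this bound conditionally on $Z=z$ gives

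$$I(W;Y)\le I(W,Z;Y)=I(W;Y\mid Z)\le\beta P(W\ne Z).$$

Minimize over $Z$. For $W=B$, we have $I(B;Y)=\beta q$ and $\Delta(B)\le q$, so equality holds. ∎

We record a consequence. Let $s=1-\max_xP(X=x)>0$. Every value other than a chosen mode has probability at most $\min(s,1/2)$, and $\Delta(X)\le s$. Hence

$$H(X)\ge s\log2,\qquad H(X)\ge s\log\frac1s,\qquad e(X)\le\frac{\beta}{\log(1/s)}. \tag{A.1}$$

The first lemma is a Fano-type bound for lists.

**Lemma A.1.** *Let $N\ge3$, and let $A$ consist of the $N$ most probable values of $X$, or all its values if there are fewer. Then*

$$P(X\notin A)\le\frac{H(X)}{\log(N\log N)}.$$

*Proof.* Put $\lambda=\log(N\log N)\ge\log N$, $\mu_x=P(X=x)$, and $s_x=\max\{0,1+\lambda^{-1}\log\mu_x\}$. Then $0\le s_x\le1$. The inequality $\log u\le u$ gives $s_x\le\mu_x\exp(\lambda)/\lambda\le N\mu_x$, so $\sum_xs_x\le N$. Among weights in $[0,1]$ with sum at most $N$, the indicator of $A$ maximizes $\sum_x\mu_xs_x$. Thus

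$$P(X\in A)\ge\sum_x\mu_xs_x\ge1-H(X)/\lambda.\qquad∎$$

The next lemma is the polynomial form, in the sense of Beals et al. [17], of oracle identification by halving [15, 16]. We include a proof because we need zero error at one prescribed point. We use the elementary fact that $N$ distinct vectors can be separated by at most $N-1$ indicators of the form $1\{x_i=a\}$: add one at a time, each splitting a class of vectors not yet separated.

**Lemma A.2.** *Let $A$ be a subset of a Boolean cube with $|A|\le N$, let $a\in A$, and let $L\ge1$. There are polynomials $K(z\mid y)$ in $y$, indexed by $z\in A$ and of degree at most $15L\sqrt N$, such that:*

1. *$K(\cdot\mid y)$ is a probability law for every $y$ in the cube;*
2. *$K(y\mid y)\ge1-4^{1-L}\log_2N$ for every $y\in A$;*
3. *$K(a\mid a)=1$.*

*Proof.* We first construct, by induction on $|A|$, a kernel $K_A$ satisfying property 1, with degree at most $14L\sqrt{|A|}$ and error at most $4^{1-L}\log_2|A|$ on $A$. If $|A|=1$, use the constant kernel.

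Otherwise choose $v\le|A|-1$ coordinates that separate $A$, each nonconstant on $A$. For each chosen $i$, let $u_i$ be $y_i$ or $1-y_i$, so that

$$A_i=\{y\in A:u_i=1\}\quad\text{satisfies}\quad1\le|A_i|\le|A|/2.$$

Put $t=\sum_iu_i$. At most one point of $A$ has $t=0$. Call it $z_0$, or choose $z_0\in A$ arbitrarily if there is none.

Let $T_\ell$ be the Chebyshev polynomial of degree $\ell=\lceil L\sqrt v\rceil$, and set

$$F(t)=\left(\frac{T_\ell(1+(1-t)/v)}{T_\ell(1+1/v)}\right)^2,\qquad F_i=u_i\,\frac{1-F(t)}t.$$

Since $F(0)=1$, these are polynomials in $y$, of degree at most $2\ell\le4L\sqrt{|A|}$. We have $|T_\ell|\le1$ on $[-1,1]$, and

$$T_\ell(1+1/v)\ge\tfrac12(1+v^{-1/2})^\ell\ge2^{L-1}.$$

Thus $0\le F(t)\le4^{1-L}$ for $1\le t\le v$. On the cube, $F$ and the $F_i$ are nonnegative and sum to one. Define

$$K_A(z\mid y)=F(t)\,1\{z=z_0\}+\sum_iF_i\,K_{A_i}(z\mid y),$$

where $K_{A_i}(z\mid y)=0$ for $z\notin A_i$. The degree bound follows from $4+14/\sqrt2<14$.

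If $y\in A$ has $t=0$, the output is correct. For any other $y\in A$, the first term has weight at most $4^{1-L}$, and $F_i>0$ implies $y\in A_i$. The error is therefore at most $4^{1-L}\{1+\log_2(|A|/2)\}$. This completes the induction.

Finally, for each output $z\ne a$, choose a coordinate where $z$ and $a$ differ. Replace $z$ by $a$ if $y$ agrees with $a$ there. This adds at most one to the degree, never changes a correct output, and ensures property 3. ∎

**Lemma A.3.** *For sufficiently large absolute constants $C_0$ and $k_0$, every group and every $k\ge k_0$ satisfy*

$$\Delta(X)\le\frac{H(X)}{\Lambda_k^-}+k^{2k+2}\sqrt{e^{(k)}(X)\,H(X)}. \tag{A.2}$$

*Proof.* Write $H=H(X)$, and take

$$L=\lceil3\log\log k\rceil,\qquad N=\lfloor(k/(15L))^2\rfloor.$$

Let $A$ be as in Lemma A.1. Separate its points by at most $N-1$ indicators, each depending on one covariate. Apply Lemma A.2 to the resulting binary vectors, with $a$ corresponding to a mode of $X$. Given $(X,Y)$, draw $Z\in A$ from this kernel evaluated at the indicators of $X$. The kernel has degree at most $k$.

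There is no error at the mode, and the other values have total probability at most $H/\log2$ by (A.1). Hence, for large $k$,

$$P(Z\ne X)\le\frac H{\log(N\log N)}+\frac{4^{1-L}\log_2N}{\log2}H
\le H\Big(\frac1{\log(N\log N)}+\frac1{(\log k)^2}\Big).$$

Since

$$\log(N\log N)=2\log k+\log\log k-2\log\log\log k+O(1),$$

this gives $P(Z\ne X)\le H/\Lambda_k^-$ for a suitable $C_0$.

Expand each $K(z\mid\cdot)$ in the parity basis of the cube. There are at most $N^k$ terms of degree at most $k$, and each coefficient has absolute value at most one. Each such parity $\chi$ is a $\pm1$-valued function of some $X_S$ with $|S|\le k$. By the Pinsker and Jensen inequalities,

$$\sum_r\pi_r\,|E(\chi\mid Y=r)-E\chi|\le\sqrt{2I(X_S;Y)}\le\sqrt{2e^{(k)}(X)H}.$$

Taking $Q=P_Z$ in (2) and summing over $z$ gives

$$\Delta(Z)\le\tfrac12N^{k+1}\sqrt{2e^{(k)}(X)H}.$$

The triangle inequality gives $\Delta(X)\le P(Z\ne X)+\Delta(Z)$. Since $N\le k^2$, (A.2) follows. ∎

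For the construction, we need a standard discrete form of Markov's inequality; compare [14].

**Lemma A.4.** *For every integer $v\ge2k^2$, there are reals $\lambda_1,\dots,\lambda_v$ with $\sum_t|\lambda_t|\le4k^2/v$ such that*

$$\theta(1)-\theta(2)=\sum_{t=1}^v\lambda_t\theta(t)$$

*for every polynomial $\theta$ of degree at most $k-1$.*

*Proof.* Let $M_0=\max_{t=1,\dots,v}|\theta(t)|$ and $M_1=\max_{[1,v]}|\theta'|$. Then $|\theta|\le M_0+M_1/2$ on $[1,v]$. Markov's inequality gives

$$M_1\le\frac{2(k-1)^2}{v-1}\max_{[1,v]}|\theta|\le\frac{2k^2}v\Big(M_0+\frac{M_1}2\Big)\le\frac{2k^2}vM_0+\frac{M_1}2.$$

Therefore $|\theta(1)-\theta(2)|\le4k^2M_0/v$. By the Hahn–Banach theorem, this functional extends with the same bound to $\mathbb R^v$ with the maximum norm. The coefficients of the extension are the $\lambda_t$. ∎

**Lemma A.5.** *Let $k$ be sufficiently large, and let $m$ be as in (7). There are laws $P_0,P_1$ on $\{0,1\}^m$ with disjoint supports and equal margins on every set of at most $k$ coordinates, such that*

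$$H(P_0)\le C_1,\qquad H(P_1)\le\log m+C_1,$$

*where $C_1$ is an absolute constant.*

*Proof. Step 1: doubling a subspace.* For $0\le j<d$, put $v_j=m/2^j\ge2k^2$. Choose a uniformly random linear subspace of dimension $j$, and then choose $t$ of its $v_j$ cosets uniformly without replacement. Let $U_{j,t}$ be the law of the indicator of their union. Then

$$U_{j,0}=\omega,\qquad U_{j,1}=U_j,\qquad U_{j,2}=U_{j+1}.$$

The last identity holds because two distinct cosets form an affine subspace of dimension $j+1$, and the law is invariant under the affine group.

Let $f=\prod_{i\in S}x_i$ with $|S|\le k$. Given the linear subspace, suppose that $S$ meets $a$ cosets. The conditional mean of $f$ is $\binom ta/\binom{v_j}a$. Consequently, for every polynomial $f$ of degree at most $k$, the mean $\varphi(t)=\int f\,dU_{j,t}$ is a polynomial in $t$ of degree at most $k$.

Apply Lemma A.4 to $\theta(t)=(\varphi(t)-\varphi(0))/t$. Writing $\equiv$ for equality of signed measures on all polynomials of degree at most $k$, we obtain

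$$(U_j-\omega)-\tfrac12(U_{j+1}-\omega)\equiv\sum_{t=1}^{v_j}\frac{\lambda_{jt}}t(U_{j,t}-\omega),\qquad
\sum_t|\lambda_{jt}|\le\frac{4k^22^j}m. \tag{A.3}$$

*Step 2: the two laws.* Multiply (A.3) by $2^{-j}$ and sum over $j<d$. The left side telescopes to $(U_0-\omega)-2^{-d}(U_d-\omega)$. Define

$$\nu=2^{-d}U_d+\sum_{j<d}\sum_{t=1}^{v_j}\frac{2^{-j}\lambda_{jt}}t\,U_{j,t},\qquad
\psi=U_0-\nu-(1-\bar\nu)\,\omega,$$

where $\bar\nu$ is the total signed mass of $\nu$. Then $\psi\equiv0$.

In particular, the positive and negative parts of $\psi$ have the same mass $c$, which is shown below to be positive. Set

$$P_1=\psi^+/c,\qquad P_0=\psi^-/c.$$

These laws have disjoint supports and the required equal margins.

*Step 3: entropy.* Set $\rho(0)=0$. For $x\ne0$, let $\rho(x)$ be the least $j+t$ such that the support of $x$ is a union of $t$ cosets of a subspace of dimension $j$. Listing a basis and coset representatives shows that at most $sm^s$ vectors have $\rho(x)=s\ge1$. Hence

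$$\sum_x(4m)^{-\rho(x)}\le1+\sum_{s\ge1}s4^{-s}<2.$$

By Gibbs' inequality, every law $P$ on $\{0,1\}^m$ satisfies

$$H(P)\le\log2+\log(4m)\int\rho\,dP. \tag{A.4}$$

On the support of $U_{j,t}$, we have $\rho\le j+t\le(j+1)t$. Using (A.3) and $m\ge2^dk^2$,

$$\int\rho\,d|\nu|\le(d+1)2^{-d}+\frac{4k^2}m\sum_{j<d}(j+1)\le(d+1)(2d+1)2^{-d}=:\epsilon.$$

By (7), $\epsilon=O(1/\log k)$. The measure $\nu$ has no mass at zero and $\rho\ge1$ elsewhere, so $|\bar\nu|\le\epsilon$. It follows that $c\ge-\psi(\{0\})\ge1-\epsilon>0$.

Away from zero, $\psi^+\le U_0+|\nu|$ and $\psi^-\le|\nu|$. Therefore

$$\int\rho\,dP_1\le\frac{1+\epsilon}{1-\epsilon},\qquad\int\rho\,dP_0\le\frac\epsilon{1-\epsilon}.$$

Substitute these bounds in (A.4) and use $\epsilon\log m=O(1)$. ∎

*Proof of Theorem 1.* Part (i) is (A.2) with $e^{(k)}(X)=0$.

For part (ii), choose $Z$ on the same $M$ values as $W$, independent of $Y$, with $P(W\ne Z)=\Delta(W)$. For each value $w$, put $B_w=1\{W=w,\ Z\ne w\}$. Given $(Y,W,Z)$, draw independent blocks $V_w\sim P_{B_w}$ from Lemma A.5. Let $X$ consist of a binary code for $Z$ and all the blocks.

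The blocks determine all the $B_w$, so $X$ determines $W$. Any $k$ block coordinates have a conditional law that does not depend on $(Y,W,Z)$. Since $Z$ is independent of $Y$, those coordinates together with $Z$ are independent of $Y$. Thus $X$ is $k$-hidden. Moreover,

$$H(X)\le H(W,Z)+\sum_wH(V_w\mid B_w)\le2\log M+C_1M+\Delta(W)\log m.$$

By (7),

$$\log m=2\log k+\log\log k+2\log\log\log k+O(1). \tag{A.5}$$

Increasing $C_0$ and $k_0$ if necessary proves (ii). Finally, $\Delta(X)\ge\Delta(W)$ whenever $X$ determines $W$, so (i) and (ii) give (4). ∎

*Proof of Theorem 2.* For a $k$-hidden group, Proposition 1 and Theorem 1 give

$$I(X;Y)\le\beta\Delta(X)\le\beta H(X)/\Lambda_k^-.$$

The group of Model 2 is $k$-hidden, has $I(X;Y)=h(q)$, and satisfies $H(X)\le h(q)+q\log m+C_1$. Hence

$$\frac\beta{\log m+\beta+C_1/q}\le\gamma_k\le\frac\beta{\Lambda_k^-}.$$

Together with (A.5), this proves (5).

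The sequence $\gamma_k$ is positive and decreases to zero. Thus $k^*=k^*(\delta)$ is finite, tends to infinity as $\delta\to0$, and satisfies $\gamma_{k^*}\le\delta\le\gamma_{k^*-1}$. By (5),

$$\beta/\delta=2\log k^*+\log\log k^*+O(\log\log\log k^*).$$

In particular, $\log\log k^*=\log(1/\delta)+O(1)$, and (6) follows. ∎

*Proof of Theorem 3.* (i) Choose a set $S$ of at most $k$ covariates that separates the $k$ most probable values of $X$. By Lemma A.1, some function of $X_S$ equals $X$ except with probability at most $H(X)/\log k$. Let $s_u$ be its error probability given $X_S=u$.

Choose $q'\in(0,q)$ with $\beta(q')\le(1+\varepsilon/2)\beta$. If all class probabilities given $X_S=u$ are at least $q'$, Proposition 1 gives

$$I(X;Y\mid X_S=u)\le\beta(q')s_u.$$

For every other $u$, Pinsker's inequality shows that the conditional law of $Y$ has divergence at least $2(q-q')^2$ from its marginal law. These values of $u$ have total probability at most $I(X_S;Y)/\{2(q-q')^2\}$, and their conditional information is at most $\log R$. By the chain rule,

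$$I(X;Y)\le\frac{(1+\varepsilon/2)\beta H(X)}{\log k}+C'I(X_S;Y),\qquad C'=1+\frac{\log R}{2(q-q')^2}.$$

Divide by $H(X)$, and use $I(X_S;Y)\le e^{(k)}(X)H(X)$ and the assumed lower bound on $e(X)$. We obtain

$$C'e^{(k)}(X)\ge\frac{\varepsilon}{2(1+\varepsilon)}\,e(X).$$

(ii) In Model 3, $H(U_d)\le(d+1)\log m$, so

$$q\log m\le H(X)\le q\log m+2\log2+(d+1)2^{-d}\log m.$$

Thus $H(X)=q\log k+O(\log\log k)$, which gives the stated gain ratio.

Let $1\le|S|=s\le k$. Given $B=1$, the vector $X_S$ equals each unit vector with probability $1/m$ and is zero otherwise. Given $B=0$, each coordinate equals one with probability $1/m$, and two specified coordinates both equal one with probability

$$\frac{2^d-1}{m(m-1)}\le\frac{2^d}{m^2}.$$

Under $B=0$, the zero vector therefore has probability at least $1-s/m$, and each unit vector has probability at least $1/m-s2^d/m^2$. The two conditional laws of $X_S$ are within total variation $s^22^d/m^2$.

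Taking $Q$ in (2) to be the law under $B=0$ gives $\Delta(X_S)\le qs^22^d/m^2$. Also, $H(X_S)\ge qH(X_S\mid B=1)\ge q(s/m)\log m$. By Proposition 1,

$$e(X_S)\le\frac{\beta s2^d}{m\log m}\le\frac{2\beta}{(\log k)^2}.\qquad∎$$

*Proof of Theorem 4.* (i) For an active group, (A.1) gives $H(X_g)\ge\exp(-\beta/\delta)\log2$. Proposition 1 and (A.2) give

$$\frac\delta\beta\le\frac1{\Lambda_k^-}+k^{2k+2}\sqrt{\frac{e^{(k)}(X_g)}{H(X_g)}}.$$

Consequently,

$$e^{(k)}(X_g)\ge2\eta:=k^{-4k-4}\Big(\frac\delta\beta-\frac1{\Lambda_k^-}\Big)^2\exp(-\beta/\delta)\log2>0.$$

For an inactive group, $e^{(k)}(X_g)=0$ by (A3).

Consider the compact set of $J^k\times R$ probability tables whose class probabilities are at least $q/2$. The gain ratio is continuous on this set. At tables with zero covariate entropy, continuity follows from the last bound in (A.1), with $\beta(q/2)$ in place of $\beta$. By uniform continuity, there is $a\in(0,q/2)$ such that an $\ell_1$ error of at most $a$ in any population subtable changes its gain ratio by less than $\eta$.

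Hoeffding's inequality, applied to each cell, bounds the probability of a larger error by

$$2RJ^k\exp\{-2n_*a^2/(RJ^k)^2\}.$$

There are at most $\sum_gp_g^k\le p^k$ subtables. A union bound proves (i).

(ii) Choose a $k$-hidden group $X$ with $e(X)\ge\delta$. Replace each covariate by the indicators of its categories. This preserves the entropy, the information gain, and the property of being $k$-hidden. Let $m$ be the resulting group size.

In model $j\in\{1,\dots,G\}$, let $(X_j,Y)$ have the law of $(X,Y)$. Let the other groups be independent copies of the marginal law of $X$, independent of $(X_j,Y)$. Then (A1)–(A3) hold with $D=\{j\}$.

Condition on the internal randomness of the procedure. A possible transcript specifies responses $y_i$, sets $S_{ig}$ with $|S_{ig}|\le k$, and observed values $x_{ig}$. In every model, its probability is

$$\prod_{i=1}^n\Big(\pi_{y_i}\prod_{g=1}^GP(X_{S_{ig}}=x_{ig})\Big),$$

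because $X$ is $k$-hidden. The law of $\widetilde D$ therefore does not depend on $j$. Since $\sum_jP(j\in\widetilde D)\le G_0$, some $j$ is selected with probability at most $G_0/G$.

Finally, with complete data, the active group has a fixed number of subtables, each with population gain ratio zero. The continuity argument in (i) gives $\widehat e_j^{(k)}\to0$ in probability. ∎
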